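# A short proof of asymptotic optimality and state-space collapse for the multi-class shared queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission and scheduling control of a critically loaded multi-class G/G/1 queue with one shared buffer, under second moment assumptions. Shifrin proposed a feedback rule whose limiting cost is within a prescribed margin of the value of a Brownian control problem, and gave an argument for initial states on the rule's target curve. We give a short, self-contained proof of this theorem. One drift estimate gives both the reflection of the workload and the state-space collapse, with no case analysis. A random walk inequality then gives convergence of the costs. All other initial states are covered by adding a start-up phase of vanishing duration. An example shows that the bound can fail for such states if the feedback rule is used alone.

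## 1 Introduction

The system studied here has one server, $I$ classes of tasks, and a finite buffer in which every task takes one slot. A controller admits or rejects each arrival and divides the server's effort among the classes. A class-$i$ task is served at rate $\mu_i$, costs $h_i$ per unit time in the system, and costs $r_i$ if rejected. The aim is to minimize the expected discounted cost.

In heavy traffic this problem leads to a Brownian control problem (BCP). The BCP reduces to a one-dimensional problem for the workload, solved by Harrison and Taksar [7]. The optimal workload is reflected at $0$ and at a free boundary point $\mathbf x^*$, and it is stored in the cheapest mix of tasks that fits in the buffer. Shifrin [13] turned this solution into a feedback rule. The rule rejects one class when the workload reaches a threshold. It withholds service from the classes that fall short of a target curve, which leaves a margin $\varepsilon$ of the buffer unused.

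The main theorem of [13] bounds the limiting cost by the BCP value plus a term that vanishes with $\varepsilon$. The argument there assumes that the initial state is asymptotically on the target curve, and invokes an initial jump to the curve otherwise. Theorem 6.1 below proves the bound for every initial state. On the curve, the policy is the feedback rule itself. Off the curve, the jump is carried out by an explicit start-up phase of length $O(n^{-1/2})$. Proposition 6.1 shows that the jump cannot in general be left to the feedback rule.

The closest earlier proofs are those of [13] and of Atar and Shifrin [3], who treat dedicated buffers. The approach of [3] was later adapted to other cost criteria in [1, 6]. The proof in [13] covers the workload range by small intervals of four types, and follows several groups of classes separately on each. It refers to [3] for the workload limit, uniform integrability, and the passage $\varepsilon\to0$.

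We keep the outline of [3, 13]: stop before the buffer fills, treat the workload, and then treat the queue lengths. The distinction between short and long excursions also comes from there. The simplification is that a class above its target is served faster than it arrives, *wherever the workload lies*. The covering and its cases are therefore unnecessary, and the corners of the curve play no role. The same lemma handles the workload threshold. We also prove the steps for which [13] refers to [3].

Policies that track a function of an aggregate state appear in [2, 4], and rejection by the index $r_i\mu_i$ goes back to [12]. Our moment bound combines two known devices. One is the uniform approximation of a path by a path of finite variation through two-sided reflection [10, 11]. The other is squaring a reflected recursion, as in Kingman [8]. Beyond textbook probability, the proof quotes only the continuity of the Skorohod map and the solution of the one-dimensional Brownian problem, which is needed to define the policy.

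*Notation.* The standard basis of $\mathbb R^I$ is $\{e^{(i)}\}$, and $\|x\|=\sum_i|x_i|$. For a path $\psi$, let $\psi[s,t]=\psi(t)-\psi(s)$ and $\|\psi\|_T=\sup_{t\le T}\|\psi(t)\|$. Its modulus of continuity on $[0,T]$ is $\bar w_T(\psi;\delta)$. For processes, $\to$ means convergence in probability, uniformly on compacts, and $\Rightarrow$ means weak convergence. A sequence $\psi^n$ is *$C$-tight* if it is tight with continuous limit points. Equivalently, for each $T$, $\|\psi^n\|_T$ is tight and $\bar w_T(\psi^n;\delta_n)\to0$ whenever $\delta_n\to0$. Constants $C$ do not depend on $n$ or on time.

Sections 2–4 describe the model and its limit. Section 5 defines the policy, Section 6 contains the proof, and Section 7 concludes.

## 2 Queueing and diffusion models

Let $A_i,S_i$, $1\le i\le I$, be independent renewal processes. Their inter-renewal times are strictly positive, with mean one and variances $C_{IA_i}^2,C_{ST_i}^2\in(0,\infty)$. Any such process $N$ satisfies the standard bound
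$$\|N(u)+1\|_{L^2}\le C(1+u),\qquad u\ge0. \tag{1}$$
In the $n$-th system, arrivals and potential services are counted by $A_i^n(t)=A_i(\lambda_i^nt)$ and $S^n_i(t)=S_i(\mu^n_it)$, where
$$\lambda_i^n=n\lambda_i+\sqrt n\hat\lambda_i+o(\sqrt n),\qquad \mu_i^n=n\mu_i+\sqrt n\hat\mu_i+o(\sqrt n),\qquad \lambda_i,\mu_i>0.$$
Put $\theta_i=1/\mu_i$ and $\rho_i=\lambda_i/\mu_i$. The load is critical: $\sum_i\rho_i=1$.

A control is a pair $U^n=(Z^n,B^n)$ of RCLL processes adapted to the history of arrivals and departures. Here $Z_i^n$ counts rejected class-$i$ arrivals, and $B_i^n\ge0$ is the effort given to class $i$. We require $\sum_iB_i^n\le1$, and an empty class receives no effort. The queue lengths are
$$X_i^n(t)=X_i^n(0)+A_i^n(t)-S_i^n(T_i^n(t))-Z_i^n(t),\qquad T_i^n(t)=\int_0^tB_i^n(s)\,ds.$$
Let $\hat X^n=X^n/\sqrt n$ and $\hat Z^n=Z^n/\sqrt n$. The buffer constraint is
$$\hat X^n(t)\in\mathcal X:=\{x\in\mathbb R_+^I:\|x\|\le b\}.$$
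The initial states are deterministic, and $\hat X^n(0)\to x_0\in\mathcal X$.

A rejection made for lack of room is called *forced*. Simultaneous arrivals claim room in any fixed order. At most $I$ tasks arrive at once, so
$$\text{a forced rejection at time } t \text{ implies } \|\hat X^n(t-)\|>b-I/\sqrt n. \tag{2}$$
Given $\alpha>0$ and $h,r\in(0,\infty)^I$, the cost is
$$J^n(U^n)=\mathbb E\int_0^\infty e^{-\alpha t}\big[h\cdot\hat X^n(t)\,dt+r\cdot d\hat Z^n(t)\big].$$

We center at the first-order rates, so that the same workload vector $\theta$ serves for all $n$:
$$\hat A_i^n(t)=\frac{A_i^n(t)-n\lambda_it}{\sqrt n},\qquad \hat S_i^n(t)=\frac{S_i^n(t)-n\mu_it}{\sqrt n}.$$
With $\hat W_i^n=\hat A_i^n-\hat S_i^n\circ T_i^n$ and $\hat Y_i^n(t)=\sqrt n\mu_i(\rho_it-T_i^n(t))$, we have
$$\hat X^n=\hat X^n(0)+\hat W^n+\hat Y^n-\hat Z^n. \tag{3}$$
The process $\theta\cdot\hat Y^n$ is $\sqrt n$ times the cumulative idle time.

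By the functional central limit theorem for renewal processes [5], the $\hat A_i^n$ and $\hat S_i^n$ converge jointly to independent Brownian motions. Their drifts are $\hat\lambda_i$ and $\hat\mu_i$, and their variances are $\lambda_iC_{IA_i}^2$ and $\mu_iC_{ST_i}^2$. Since $T^n_i$ is 1-Lipschitz, $\hat W^n$ is $C$-tight under any controls.

If moreover $T^n(t)\to\rho t$, then $\hat W^n\Rightarrow W$. Here $W$ is a Brownian motion with independent coordinates, drifts $m_i=\hat\lambda_i-\rho_i\hat\mu_i$, and variances $\sigma_i^2=\lambda_i(C_{IA_i}^2+C_{ST_i}^2)$.

## 3 The Brownian control problems

In both problems below, controls are RCLL and adapted to a filtration for which the driving process is a Brownian motion. A nonzero value at time $0$ counts as a jump.

**The BCP.** A control $(Y,Z)$ is admissible if $\theta\cdot Y$ and all $Z_i$ are nonnegative and nondecreasing, and $X=x_0+W+Y-Z$ stays in $\mathcal X$. The value is
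$$V(x_0)=\inf\mathbb E\int_0^\infty e^{-\alpha t}[h\cdot X\,dt+r\cdot dZ].$$

**The reduced BCP.** Let $\bar W=\theta\cdot W$, with drift $\bar m$ and variance $\bar\sigma^2>0$. Let $\bar x_0=\theta\cdot x_0$ and $\mathbf x=b\max_i\theta_i$. Fix a class $i^*$ minimizing $r_i\mu_i$, and set
$$\zeta=\mu_{i^*}e^{(i^*)},\qquad \bar r=r\cdot\zeta,\qquad \bar h(w)=\min\{h\cdot x:x\in\mathcal X,\ \theta\cdot x=w\}.$$
A pair $(\bar Y,\bar Z)$ of nonnegative nondecreasing processes is admissible from $w$ if $\bar X=w+\bar W+\bar Y-\bar Z$ stays in $[0,\mathbf x]$. The value is
$$\bar V(w)=\inf\mathbb E\int_0^\infty e^{-\alpha t}[\bar h(\bar X)\,dt+\bar r\,d\bar Z].$$
We have $h\cdot x\ge\bar h(\theta\cdot x)$ and $r_i\ge\bar r\theta_i$. Multiplying a BCP control by $\theta$ therefore gives
$$\bar V(\bar x_0)\le V(x_0). \tag{4}$$
Equality holds [3, Proposition 2.1], but we use this only in the example of Proposition 6.1.

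## 4 The Harrison–Taksar free boundary problem

For $c>0$ and an RCLL path $\psi$, there is a unique RCLL triple $\Gamma_{[0,c]}(\psi)=(\varphi,\eta_1,\eta_2)$ with the following properties. The path $\varphi=\psi+\eta_1-\eta_2$ stays in $[0,c]$, the $\eta_k$ are nondecreasing with $\eta_k(0-)=0$, and
$$\int 1_{\{\varphi>0\}}\,d\eta_1=\int1_{\{\varphi<c\}}\,d\eta_2=0.$$
This *Skorohod map* preserves continuity of paths and is continuous under uniform convergence on compacts ([14, §14.8]; see also [9]). Hence it preserves $C$-tightness.

Let $K(c,w)$ be the cost of $\Gamma_{[0,c]}(w+\bar W)$ in the reduced problem.

**Proposition 4.1** ([7]; see [3, Proposition 2.2]). *The function $\bar V$ is $C^2$, and the point $\mathbf x^*=\inf\{w:\bar V'=\bar r\text{ on }[w,\mathbf x]\}$ lies in $(0,\mathbf x]$. Moreover, $\bar V=K(\mathbf x^*,\cdot)$.*

We also need that
$$K\text{ is continuous on }(0,\mathbf x]\times[0,\mathbf x]. \tag{5}$$
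To see this, let $\mathcal Df=\frac12\bar\sigma^2f''+\bar mf'-\alpha f$. Solve $\mathcal Df_0=-\bar h$ with $f_0(0)=f_0'(0)=0$, and $\mathcal Df_1=0$ with $f_1(0)=1$, $f_1'(0)=0$. The derivative $f_1'(w)$ is a positive multiple of $e^{k_+w}-e^{k_-w}$, where $k_-<0<k_+$ are the characteristic roots. We may therefore put
$$f=f_0+\frac{\bar r-f_0'(c)}{f_1'(c)}f_1.$$
Then $\mathcal Df=-\bar h$, $f'(0)=0$ and $f'(c)=\bar r$. Itô's formula gives $K(c,w)=f(w\wedge c)+\bar r(w-c)^+$, which proves (5).

### 4.1 Solution for $\bar h$

The map $x\mapsto(\theta\cdot x,h\cdot x)$ sends $\mathcal X$ onto the convex hull of $0$ and the points $b(\theta_i,h_i)$. The graph of $\bar h$ is the lower boundary of this polygon. In particular, $\bar h$ is Lipschitz.

Trace this boundary from $0$, always moving right to a point $b(\theta_i,h_i)$ along the least available slope. Label the classes met as $1,\dots,J$, so that $\theta_1<\dots<\theta_J=\max_i\theta_i$. This is the *order of accumulation* of [13]. Let $\gamma$ be the polygonal line through $0,be^{(1)},\dots,be^{(J)}$, parametrized by $\theta\cdot\gamma(w)=w$. Then $h\cdot\gamma=\bar h$.

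## 5 A nearly optimal policy

Fix $\varepsilon\in(0,b)$, and let $a=b-\varepsilon$ and $a^*=\mathbf x^*\wedge a\theta_J$. The *target curve* is
$$\gamma^a(w)=\frac ab\,\gamma\Big(\frac{bw}a\Big)\quad(0\le w\le a\theta_J),\qquad \gamma^a(w)=\frac w{\theta_J}e^{(J)}\quad(a\theta_J\le w\le\mathbf x).$$
On $[a\theta_{j-1},a\theta_j]$, $j\ge2$, it assigns $\chi_h=(w-a\theta_{j-1})/(\theta_j-\theta_{j-1})$ to class $j$ and $\chi_l=a-\chi_h$ to class $j-1$. (The thresholds $\chi_l,\chi_h$ are described in more than one way in [13]. We use the formulas from case (II) of its proof, which meet its requirement $\theta\cdot\gamma^a(w)=w$.)

The curve $\gamma^a$ is nonnegative and Lipschitz, and $\theta\cdot\gamma^a(w)=w$. With $C_0=\theta_J\operatorname{Lip}(\bar h)$,
$$\|\gamma^a(w)\|\le b-\varepsilon,\qquad h\cdot\gamma^a(w)\le\bar h(bw/a)\le\bar h(w)+C_0\varepsilon,\qquad w\le a^*. \tag{6}$$
The proof of the theorem uses no other property of the curve. The deviation from the target is
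$$\Delta(x)=x-\gamma^a(\theta\cdot x),\qquad\text{so that}\quad\theta\cdot\Delta(x)=0.$$

**Rejection policy.** A class-$i^*$ arrival at time $t$ is rejected if $\theta\cdot\hat X^n(t-)\ge a^*$. All other arrivals are admitted if there is room.

**Service policy.** In state $x=\hat X^n(t)$, the classes in $\mathcal H^+(x)=\{i:x_i>0,\ \Delta_i(x)\ge0\}$ share the server:
$$B_i^n(t)=\frac{\rho_i}{\sum_{k\in\mathcal H^+(x)}\rho_k},\qquad i\in\mathcal H^+(x).$$
The other classes receive no service.

These two parts form the *feedback rule* of [13]. If $x\neq0$, then $\mathcal H^+(x)$ is nonempty, since otherwise $\theta\cdot\Delta(x)<0$. So the server idles only when the system is empty.

If $\Delta_i(x)>0$, then $i\in\mathcal H^+(x)$, while some other class has $\Delta_k(x)<0$ and is not served. Writing $\rho_{\min}=\min_k\rho_k$, we get the key property
$$\Delta_i(\hat X^n(t))>0\quad\Longrightarrow\quad B_i^n(t)\ge\rho_i(1+\rho_{\min}). \tag{7}$$

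**Start-up.** The initial jump should reject the work $z=(\bar x_0-a^*)^+$ and end at $y=\gamma^a(\bar x_0\wedge a^*)$. Put
$$d=y-x_0+z\zeta,\qquad L=\max\Big\{\frac z{\rho_{i^*}},\ \max_i\frac{|d_i|}{\lambda_i}\Big\},\qquad t_n=\frac L{\sqrt n}.$$
The initial condition assumed in the proof in [13] implies $x_0=y$. In that case $t_n=0$ and there is no start-up.

Otherwise, let $\beta_i=\rho_i-\theta_id_i/L\ge0$ and $q=z/(L\rho_{i^*})\le1$. Since $\theta\cdot d=0$, the $\beta_i$ sum to one. Until time $t_n$, use $B_i^n=\beta_i1_{\{X_i^n>0\}}$, and reject the $k$-th class-$i^*$ arrival if $\lfloor qk\rfloor>\lfloor q(k-1)\rfloor$. Admit the other arrivals if there is room.

Let $U^n(\varepsilon)$ be the control that follows the start-up, if there is one, and the feedback rule afterwards. It is constructed event by event and is admissible.

## 6 State space collapse

**Theorem 6.1.** *Under the assumptions of Section 2, for every $x_0\in\mathcal X$ and $\varepsilon\in(0,b)$,*
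$$\limsup_{n\to\infty}J^n(U^n(\varepsilon))\le V(x_0)+\omega(\varepsilon),$$
*where $\omega$ does not depend on $x_0$ and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Here $U^n(\varepsilon)$ is the feedback rule alone if $x_0\in\gamma^a([0,a^*])$, and includes the start-up otherwise.*

**Remark 6.1.** By [3, Theorem 3.1], $\liminf_nJ^n(U^n)\ge V(x_0)$ for all admissible controls. Letting $\varepsilon\to0$ slowly enough with $n$ therefore gives an asymptotically optimal sequence.

*Proof of Theorem 6.1.* Fix $\varepsilon$ and take $n$ large. We use that
$$\hat X^n(t_n)\to y\ \text{ in probability},\qquad \hat Z^n(t_n)\to z\zeta\ \text{ in }L^1. \tag{8}$$
This is trivial when $t_n=0$, and is proved in Step 5 otherwise.

Restart the clock at $t_n$ and suppress $n$. That is, put $\tilde X(t)=\hat X^n(t_n+t)$ and $\tilde W(t)=\hat W^n[t_n,t_n+t]$, and define $\tilde A,\tilde Y,\tilde Z$ in the same way as $\tilde W$. Then $\tilde X=\tilde X(0)+\tilde W+\tilde Y-\tilde Z$. The processes $\tilde A,\tilde W$ are $C$-tight, and $\tilde W-\hat W^n\to0$. Writing $X^\#=\theta\cdot\tilde X$, and likewise for the other processes, we have
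$$X^\#=X^\#(0)+W^\#+Y^\#-Z^\#. \tag{9}$$
The paths of $\tilde X$ are right-continuous step functions, and each coordinate jumps by at most $n^{-1/2}$.

**Lemma 6.1.** *Let $f:\mathcal X\to\mathbb R$ be Lipschitz with $f(y)\le0$. Let $\psi^n$ be $C$-tight, let $c>0$, and let $\tau^n\in[0,\infty]$ be random times. Suppose that*
$$f(\tilde X)[s,t]\le\psi^n[s,t]-c\sqrt n\,(t-s)$$
*whenever $s\le t\le\tau^n$ and $f(\tilde X)>0$ on $[s,t]$. Then $f(\tilde X(\cdot\wedge\tau^n))^+\to0$.*

*Proof.* Suppose $t\le T\wedge\tau^n$ and $f(\tilde X(t))>0$. Let $s$ be the least time such that $f(\tilde X)>0$ on $[s,t]$. Either $s=0$ or $f(\tilde X(s-))\le0$, so $f(\tilde X(s))\le f(\tilde X(0))^++Cn^{-1/2}$. Considering $t-s\le n^{-1/4}$ and $t-s>n^{-1/4}$ in turn gives
$$f(\tilde X(t))\le f(\tilde X(0))^++Cn^{-1/2}+\bar w_T(\psi^n;n^{-1/4})+\big(2\|\psi^n\|_T-cn^{1/4}\big)^+.$$
The right side does not depend on $t$ and tends to zero in probability. ∎

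**Step 1: the workload.** Suppose $X^\#>a^*$ on $[s,t]$. Then the server does not idle, and every class-$i^*$ arrival in $(s,t]$ is rejected. By (9),
$$X^\#[s,t]\le(W^\#-\theta_{i^*}\tilde A_{i^*})[s,t]-\rho_{i^*}\sqrt n\,(t-s).$$
Lemma 6.1 with $f(x)=\theta\cdot x-a^*$ and $\tau^n=\infty$ gives $(X^\#-a^*)^+\to0$.

Define $\varphi=a^*$ when $X^\#\ge a^*-\|\theta\|/\sqrt n$, and $\varphi=X^\#$ otherwise. Then $\varphi$ takes values in $[0,a^*]$, and $E:=\varphi-X^\#\to0$. Let
$$\tau=\inf\{t:\|\tilde X(t)\|>b-\varepsilon/2\}.$$
By (2), no forced rejection occurs in $(0,\tau]$. Hence on $[0,\tau]$ we have $\tilde Z=\zeta Z^\#$, and $Z^\#$ jumps only at times when $\varphi=a^*$. Also, $Y^\#$ increases only when $\varphi=0$. So (9) says exactly that
$$(\varphi,Y^\#,Z^\#)(\cdot\wedge\tau)=\Gamma_{[0,a^*]}\big((X^\#(0)+W^\#+E)(\cdot\wedge\tau)\big). \tag{10}$$
In particular, $X^\#(\cdot\wedge\tau)$ and $\tilde Z(\cdot\wedge\tau)$ are $C$-tight.

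**Step 2: the collapse.** Fix a class $i$. By Step 1, $\psi=\tilde W_i-\gamma_i^a(X^\#(\cdot\wedge\tau))$ is $C$-tight. Suppose $\Delta_i(\tilde X)>0$ on $[s,t]\subset[0,\tau]$. Rejections can only lower $\tilde X_i$, so (3) and (7) give
$$\Delta_i(\tilde X)[s,t]\le\psi[s,t]-\lambda_i\rho_{\min}\sqrt n\,(t-s).$$
By Lemma 6.1, $\Delta_i(\tilde X(\cdot\wedge\tau))^+\to0$ for every $i$. Since $\theta\cdot\Delta=0$, the negative parts vanish too. Together with $E\to0$, this yields
$$(\tilde X-\gamma^a(\varphi))(\cdot\wedge\tau)\to0. \tag{11}$$
On $\{\tau\le T\}$, the left side has norm at least $\varepsilon/2$ at time $\tau$, by (6). Hence $\mathbb P(\tau\le T)\to0$ for every $T$.

It follows that $\|\tilde Y\|_T=\|\tilde X-\tilde X(0)-\tilde W+\tilde Z\|_T$ is tight. By the definition of $\hat Y^n$, this implies $T^n(t)\to\rho t$, and thus $W^\#\Rightarrow\bar W$. Now (10) and (11) give
$$(\tilde X,\tilde Z)\Rightarrow(\gamma^a(\bar X),\zeta\bar Z),\qquad\text{where }(\bar X,\bar Y,\bar Z)=\Gamma_{[0,a^*]}(\theta\cdot y+\bar W). \tag{12}$$

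**Step 3: a moment bound.** We show that, counting all rejections, including those after $\tau$,
$$\|Z^\#(t)\|_{L^2}\le C(1+t). \tag{13}$$

**Lemma 6.2.** *Let $N$ be one of the processes $A_i,S_i$, and let $M>0$. There is a continuous, piecewise linear process $p$ such that, for all $u\ge0$,*
$$|N(u)-u-p(u)|\le M+1,\qquad\Big\|\int_0^u|p'|\Big\|_{L^2}\le C\Big(\frac{1+u}M+\sqrt{1+u}\Big),$$
*with $C$ independent of $M$.*

*Proof.* Let $0=u_0<u_1<\cdots$ be the renewal epochs. The variables $\xi_k=1-(u_k-u_{k-1})$ are i.i.d. and centered, with variance $s^2$, say. Let $w_0=0$, and let $w_k$ be the point of $[-M,M]$ nearest to $w_{k-1}+\xi_k$. The amount cut off is $v_k=|w_{k-1}+\xi_k-w_k|$.

Define $p(u_k)=k-u_k-w_k$ and interpolate linearly. On $[u_{k-1},u_k)$ we have $N(u)=k-1$, while $u+p(u)$ lies between $k-1-w_{k-1}$ and $k-w_k$. This gives the first bound. The variation of $p$ on this interval is $v_k$.

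Put $g_k=w_k^2-w_{k-1}^2+2Mv_k$. Since $(w_{k-1}+\xi_k)^2=w_k^2+2Mv_k+v_k^2$, we have $g_k\le2w_{k-1}\xi_k+\xi_k^2$. So the conditional mean $\bar g_k$ of $g_k$ given $\xi_1,\dots,\xi_{k-1}$ is at most $s^2$. Also,
$$|g_k|\le2M(|w_k-w_{k-1}|+v_k)=2M|\xi_k|.$$
Summing up to the stopping time $\nu=N(u)+1$, we obtain
$$2M\int_0^u|p'|\le2M\sum_{k\le\nu}v_k\le\sum_{k\le\nu}g_k\le s^2\nu+\sum_{k\le\nu}(g_k-\bar g_k).$$
The last sum is a stopped martingale, with second moment at most $4M^2s^2\,\mathbb E\nu$. The second bound now follows from (1). ∎

Let $\kappa=\frac13\min\{a^*,\,b\min_i\theta_i\}$. By (2) and the rejection policy, $X^\#(t)\ge2\kappa$ at every rejection time $t$.

Up to a term with Lipschitz constant $C$, the process $\theta\cdot\hat W^n(t)$ is a sum of $2I$ terms $\pm\theta_in^{-1/2}(N(u)-u)$. They are evaluated at $u=\lambda_i^nt$ or $u=\mu_i^nT_i^n(t)$. These time changes are nondecreasing, Lipschitz, and at most $Cnt$. Applying Lemma 6.2 to each term, with $M=\kappa\sqrt n/(4\|\theta\|)$, gives
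$$W^\#=P+R,\qquad|R|\le\kappa,\qquad\Big\|\int_0^t|P'|\Big\|_{L^2}\le C(1+t).$$
Here $P$ is absolutely continuous and includes the constant $-\theta\cdot\hat W^n(t_n)$.

By (9), the process $Q=X^\#-R-\kappa$ satisfies $dQ=dP+dY^\#-dZ^\#$. When $Q>0$, the system is nonempty, so $Y^\#$ does not grow. Between rejections, $Q^+$ is therefore absolutely continuous with derivative at most $|P'|$. At a rejection time $Q\ge0$, so $Q^+$ drops by the full jump of $Z^\#$. Thus
$$0\le Q^+(t)\le Q^+(0)+\int_0^t|P'|-Z^\#(t).$$
Since $Q^+(0)\le\mathbf x$, this proves (13).

**Step 4: the costs.** By (8), the expected cost incurred on $[0,t_n]$ tends to $\bar rz$. By Fubini's theorem, the remaining cost is
$$e^{-\alpha t_n}\int_0^\infty e^{-\alpha t}\,\mathbb E\big[h\cdot\tilde X(t)+\alpha\,r\cdot\tilde Z(t)\big]\,dt.$$
By (13), the variable in brackets has $L^2$ norm at most $C(1+t)$. Its expectation therefore converges for each $t$, by (12), and dominated convergence applies to the integral. Using (6),
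$$\lim_nJ^n(U^n(\varepsilon))=\bar rz+\mathbb E\int_0^\infty e^{-\alpha t}\big[h\cdot\gamma^a(\bar X)\,dt+\bar r\,d\bar Z\big]\le K(a^*,\bar x_0)+\frac{C_0\varepsilon}\alpha.$$
By Proposition 4.1 and (4), the asserted bound holds with
$$\omega(\varepsilon)=\frac{C_0\varepsilon}\alpha+\max_{w\in[0,\mathbf x]}|K(a^*,w)-K(\mathbf x^*,w)|.$$
As $\varepsilon\to0$ we have $a^*\to\mathbf x^*$, so $\omega(\varepsilon)\to0$ by (5). This completes the proof for initial states on the target curve.

**Step 5: the start-up.** It remains to prove (8) when $t_n>0$. Let $\ell(t)=x_0+(t/t_n)(y-x_0)$. The start-up parameters satisfy
$$\sqrt n\mu_i(\rho_i-\beta_i)=d_i/t_n,\qquad\sqrt n\,q\lambda_{i^*}=z\mu_{i^*}/t_n.$$
On $[0,t_n]$, equation (3) therefore reads
$$\hat X^n=\ell+D+G-F.$$
Here $F$ is the scaled count of forced rejections, $G_i(t)=\sqrt n\mu_i\beta_i\int_0^t1_{\{X_i^n=0\}}\,ds$, and
$$D(t)=\hat X^n(0)-x_0+\hat W^n(t)-n^{-1/2}\big(\lfloor qA_{i^*}^n(t)\rfloor-qn\lambda_{i^*}t\big)e^{(i^*)}.$$
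By $C$-tightness, $\delta_n:=\|D\|_{t_n}+n^{-1/2}\to0$.

We claim that $\hat X_i^n\le\ell_i+3\delta_n$ on $[0,t_n]$. This is clear when $X^n_i(t)=0$. Otherwise, let $s$ be the least time such that $X_i^n>0$ on $[s,t]$. Either $s=0$ or $X_i^n(s)=1$, so $\hat X_i^n(s)-\ell_i(s)\le\delta_n$. Since $G_i[s,t]=0$, the difference grows by at most $2\delta_n$ on $[s,t]$, proving the claim.

By (6), $\|\ell(t)\|\le b-\varepsilon t/t_n$. The claim and (2) thus confine the forced rejections of this phase to $t\le s_n:=t_n\min\{1,4I\delta_n/\varepsilon\}$. Hence
$$\|F(t_n)\|\le n^{-1/2}\|A^n(s_n)\|\le\|\hat A^n\|_{t_n}+\|\lambda\|\sqrt n\,s_n\to0.$$
Since $G\ge0$, we also have $\hat X_i^n\ge\ell_i-\delta_n-\|F(t_n)\|$. Therefore $\hat X^n(t_n)\to y$ and $\hat Z^n(t_n)\to z\zeta$ in probability. Finally, $\hat Z^n(t_n)\le n^{-1/2}A^n(t_n)$ is bounded in $L^2$ by (1). This proves (8) and the theorem. ∎

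### 6.1 The start-up cannot be omitted

Moving toward the target can replace long tasks by a larger number of short ones. In a shared buffer, this may cause overflow.

**Proposition 6.1.** *There are model data and a state $x_0\in\mathcal X$ such that, for all $\varepsilon\le0.1$, the feedback rule used from time $0$ has $\liminf_nJ^n\ge V(x_0)+1$.*

*Proof.* Take $b=1$, $x_0=(\frac34,0,\frac14)$, and
$$\theta=(1,2,3),\quad\lambda=(0.02,\,0.25,\,0.16),\quad h=(1,3,6),\quad r=(1,r_0,r_0),\quad r_0>3.$$
Then $\rho=(0.02,0.5,0.48)$, $i^*=1$ and $\bar r=1$. In particular, $V(x_0)=\bar V(\bar x_0)$ does not depend on $r_0$. The order of accumulation is $1,2,3$.

If $\|x-x_0\|\le0.05$, then $w=\theta\cdot x\in[1.35,1.65]$ and $\gamma^a(w)=(2a-w,\,w-a,\,0)$. Hence $\mathcal H^+(x)=\{1,3\}$, and the allocation is $(0.04,0,0.96)$.

Let $t=0.02/\sqrt n$. Up to time $t$, the scaled number of arrivals and departures is at most $0.02(0.43+1)+o(1)$, where $o(1)$ tends to zero in probability. So with probability tending to one, the state stays within $0.05$ of $x_0$ on $[0,t]$.

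The scaled number of departures is then $0.02\cdot0.36+o(1)$. The scaled number of arrivals of classes 2 and 3 is $0.02\cdot0.41+o(1)$. The buffer is asymptotically full at time $0$, so
$$\hat Z_2^n(t)+\hat Z_3^n(t)\ge0.001-o(1).$$
Thus $\liminf_nJ^n\ge r_0/1000$, and it suffices to take $r_0$ large. ∎

## 7 Conclusion

The collapse onto the target curve rests on two facts: a class above its target has negative drift of order $\sqrt n$, and the deviations from the target carry zero total workload. The triangular shape of the curve matters only for identifying the cheapest way to store work. The shared buffer does create a difficulty at time zero, which the start-up phase resolves by moving the state along a straight line inside the simplex.
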